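# Hybrid Extragradient-Type Methods with Vanishing and Sparse Weights for an Equilibrium Problem and a Family of Demicontractive Mappings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the extragradient–Mann iteration for a common solution of an equilibrium problem and finitely many fixed point problems in a real Hilbert space. The bifunction is pseudo-monotone, Lipschitz-type continuous, weakly upper semicontinuous in its first argument, and convex and lower semicontinuous in its second. The mappings $S_i$ are strict pseudo-contractions or, more generally, demicontractive with $I-S_i$ demiclosed at $0$. A common solution is assumed to exist, and the step sizes lie in the usual range.

The weight of each component may tend to zero, or vanish over arbitrarily long stretches. We prove weak convergence when the Mann parameters stay away from their lower limit and the weights satisfy an interlacing condition, which holds whenever they can be ranked by size. The limit is then a common solution for every such problem if and only if the weights of each component have a divergent sum. Under this divergence condition, and without interlacing, a variant with an occasional projection converges strongly to the common solution nearest to the starting point.

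**Keywords:** Equilibrium Problems; Fixed Point; Extragradient Method; Strict Pseudo-Contraction; Vanishing Weights; Unrestricted Products

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $f:C\times C\to\mathbf R$ vanishes on the diagonal. The equilibrium problem of Blum and Oettli [1] reads

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C. \tag{1}$$

It includes convex minimization and variational inequalities. Given mappings $S_1,\dots,S_p:C\to C$, we also consider the problem

$$\text{find } x^*\in C \text{ with } S_i(x^*)=x^* \text{ for } i=1,\dots,p. \tag{2}$$

Write $K_0$ for the solution set of (1), and $K_i$ for the fixed point set of $S_i$. The subject of this paper is the combined problem

$$\text{find } x^*\in\Omega:=K_0\cap K_1\cap\dots\cap K_p. \tag{3}$$

Anh, Quoc and Son [2] solve (3) by following an extragradient step for $f$ with a Mann step for a weighted average of the $S_i$. Their proof needs all weights to stay away from zero. Related weak convergence theorems require each component to receive a fixed amount of weight within a bounded number of iterations. Such conditions prevent one from using an expensive component more and more rarely. In finite dimension they can be replaced by divergence of the sums of the weights. In infinite dimension, the difficulty is that different weak cluster points may lie in different sets $K_i$.

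Under the standing assumptions of Section 3, we prove the following.

- The iteration converges weakly for all interlaced weights, provided that the Mann parameters stay away from their lower limit (Theorem 4.6). This covers weights that decay at different rates, and nested schedules with arbitrarily long gaps. For $p=2$ and the other parameters as in [2], it covers all weights.
- A variant with an occasional projection converges strongly for all weights with divergent sums (Theorem 4.8).
- Divergence of the sums is necessary for either method to solve every problem in the class (Proposition 4.9).

To our knowledge, the first result is new even for products of projections onto convex sets. We do not claim that interlacing is necessary for it.

Section 2 gives definitions and discusses earlier work. Section 3 describes the two algorithms and the conditions on the weights. Section 4 contains the convergence proofs.

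## 2. Preliminaries

**Definition 2.1.** The bifunction $f$ is

1) *pseudo-monotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

2) *Lipschitz-type continuous* [3] with constants $c_1,c_2>0$ if
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\qquad\forall x,y,z\in C. \tag{4}$$

**Definition 2.2.** Let $0\le\kappa<1$. A mapping $S:C\to C$ is a *$\kappa$-strict pseudo-contraction* if, for all $x,z\in C$,
$$\|S(x)-S(z)\|^2\le\|x-z\|^2+\kappa\|(I-S)(x)-(I-S)(z)\|^2 .$$
It is *$\kappa$-demicontractive* [4] if it has a fixed point and this inequality holds whenever $z$ is a fixed point. For such $z$ the inequality is equivalent to
$$2\langle x-S(x),x-z\rangle\ge(1-\kappa)\|x-S(x)\|^2\qquad\forall x\in C. \tag{5}$$
We say that $I-S$ is *demiclosed at $0$* if $x^n\rightharpoonup x$ and $x^n-S(x^n)\to0$ imply $S(x)=x$.

**Proposition 2.3.** 1) *If $S$ is a strict pseudo-contraction, then $I-S$ is demiclosed at $0$* [5].

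2) *The fixed point set of a demicontractive mapping is closed and convex.*

For 2), taking $x=z$ shows that the fixed points are exactly the points $z\in C$ that satisfy (5).

We now turn to earlier work. The first method of [2] combines the extragradient step of [6] with the parallel iteration of [7]:
$$\begin{cases}
y^k=\operatorname{argmin}\{\lambda_kf(x^k,y)+\tfrac12\|y-x^k\|^2: y\in C\},\\
t^k=\operatorname{argmin}\{\lambda_kf(y^k,y)+\tfrac12\|y-x^k\|^2: y\in C\},\\
x^{k+1}=\alpha_kt^k+(1-\alpha_k)\sum_{i=1}^p\lambda_{k,i}S_i(t^k).
\end{cases} \tag{6}$$
Theorem 4.5 of [2] asserts weak convergence when $\{\alpha_k\}$ lies in a compact subinterval of $(\bar L,1)$, where $\bar L$ is the largest strict pseudo-contraction constant. Its statement puts no lower bound on the $\lambda_{k,i}$, but its proof needs their limit points to be positive. Proposition 4.9 below shows that some condition is required. That proof also uses continuity of $f$ along weakly convergent sequences, which we make explicit in Assumption 3.1.

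Theorem 4.6 of [2] gives strong convergence of a projected variant, assuming that $\inf_k\lambda_{k,i}>0$ and $\|x^k-y^k\|\to0$. Other strongly convergent methods and wider classes of mappings are treated in [8-11].

The role of the weights has mostly been studied for (2) alone. For projections in finite dimension, Aharoni and Censor [12] proved convergence when the weights of each set have a divergent sum. In Hilbert space, the classical weak convergence theorems [13,14] assume *bounded gaps*:
$$\text{for some }D,\text{ each component receives weight at least }1/D\text{ in any }D\text{ consecutive iterations.} \tag{7}$$
Tseng [15] permits slowly growing gaps, but in infinite dimension he obtains less than weak convergence of the whole sequence. Products in an arbitrary order converge for orthogonal projections onto subspaces [16], for up to three projections onto convex sets [17], and under geometric or regularity hypotheses on the sets [17,18]. For $f=0$ and a single strict pseudo-contraction, Marino and Xu [5] allow $\alpha_k$ to approach either $1$ or $\bar L$. Our weak convergence theorem does not cover the latter case.

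The strongly convergent methods descending from Haugazeau's [19-21] likewise use bounded gaps for general families. The shrinking projection method [22] instead keeps all earlier half-spaces.

The idea of induction on the number of mappings, used in Theorem 4.6, goes back to Amemiya and Ando [16]. The projection step in our second algorithm is that of [19,21]. The new ingredients are inequality (16) between weak limits, the norm compactness that it yields, and the farthest-point rule in Algorithm 3.7.

## 3. Hybrid Extragradient Algorithms with General Weights

The following three assumptions are in force from now on.

**Assumption 3.1.** *The bifunction $f$ is pseudo-monotone and satisfies (4). Each $f(x,\cdot)$ is convex and lower semicontinuous, and each $f(\cdot,y)$ is sequentially weakly upper semicontinuous.*

**Assumption 3.2.** *Each $S_i$ is $L_i$-demicontractive, and $I-S_i$ is demiclosed at $0$.*

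**Assumption 3.3.** $\Omega\neq\emptyset$.

By Proposition 2.3, strict pseudo-contractions with fixed points satisfy Assumption 3.2. Put $L:=\max\{2c_1,2c_2\}$ and $\bar L:=\max_iL_i$.

**Algorithm 3.4**

**Initialization:** Take $x^0\in C$ and parameters satisfying
$$\lambda_k\in[a,b]\subset(0,1/L),\quad \beta_k\in[0,1],\quad \alpha_k\in[\bar L,1],\quad \lambda_{k,i}\ge0,\quad \sum_{i=1}^p\lambda_{k,i}=1. \tag{8}$$

**Iteration $k$:**

Step 1: Compute $y^k$ and $t^k$ as in (6), and put $u^k:=(1-\beta_k)x^k+\beta_kt^k$.

Step 2: Put $z^k:=\alpha_ku^k+(1-\alpha_k)\sum_{i=1}^p\lambda_{k,i}S_i(u^k)$.

Step 3: Put $x^{k+1}:=z^k$.

For $\beta_k\equiv1$ this is (6). The *weights* of the $p+1$ components are
$$w_{k,0}:=\beta_k,\qquad w_{k,i}:=(1-\alpha_k)\lambda_{k,i}\quad(1\le i\le p).$$
They lie in $[0,1]$. A component with weight zero need not be evaluated. In particular, the two convex programs are skipped when $\beta_k=0$.

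An *interval* will mean a finite set of consecutive integers. We write $W_i(T):=\sum_{k\in T}w_{k,i}$, with $w_{k,i}:=0$ for $k<0$. The divergence condition is
$$\sum_{k=0}^\infty w_{k,i}=\infty\qquad(i=0,\dots,p). \tag{9}$$

**Definition 3.5.** The weights are *interlaced* if, for every nonempty $J\subset\{0,\dots,p\}$ and every integer $N\ge1$, there is an integer $M\ge1$ with the following property. Each interval $T$ with $W_i(T)\ge M$ for all $i\in J$ contains integers $m_0\le\dots\le m_N$ such that
$$W_i([m_{\nu-1}-M,\;m_\nu+M])\ge1/M\qquad(i\in J,\ 1\le\nu\le N). \tag{10}$$

In words, a stretch in which every member of a group has large total weight must contain many rounds in which every member has a little weight. The rounds may be arbitrarily long, and they may overlap by a bounded amount.

Say that $i$ *dominates* $j$ if, for some integer $D\ge1$, every interval with $W_j(T)\ge D$ satisfies $W_i(T)\ge1/D$. This holds in each of the following situations:

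- component $i$ has bounded gaps, as in (7);
- $w_{k,j}\le\mathrm{const}\cdot w_{k,i}$ for all large $k$;
- the nonzero weights of $i$ are bounded away from zero, and $j$ is used at most a fixed number of times in any interval in which $i$ is not used.

**Proposition 3.6.** *The weights are interlaced in either of the following cases.*

1) *The indices $0,\dots,p$ can be listed so that each dominates the next.*

2) *There are $\delta>0$ and indices $j\ne l$ such that, for all $k$, we have $w_{k,j}+w_{k,l}\ge\delta$ and $w_{k,i}\ge\delta$ for $i\notin\{j,l\}$.*

*Proof.* The weights are at most $1$. Hence an interval with $W_j(T)\ge N(D+1)$ contains consecutive disjoint intervals $T_1,\dots,T_N$ with $W_j(T_\nu)\ge D$. When we cut $T$ in this way, we take $m_0=\min T_1$ and $m_\nu=\max T_\nu$.

1) Domination is transitive. Indeed, suppose that $i$ dominates $j$ with constant $D$, and $j$ dominates $l$ with constant $D'$. If $W_l(T)\ge DD'(D'+1)$, then cutting $T$ into $DD'$ pieces gives $W_j(T)\ge D$, so $W_i(T)\ge1/D$. Consequently, the last-listed member $j$ of $J$ is dominated by all members of $J$, with a common constant $D$. Cutting $T$ according to $W_j$ gives (10) with $M=N(D+1)$.

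2) Take $M\ge\max\{2N,2/\delta\}$. Assign type $j$ to $k$ if $w_{k,j}\ge w_{k,l}$, and type $l$ otherwise. If both types occur in $T$, then two neighbours $k,k+1\in T$ have different types, and $m_0=\dots=m_N=k$ satisfies (10).

Otherwise, suppose that only type $j$ occurs. Then every index other than $l$ has weight at least $\delta/2$ at each $k\in T$. If $l\in J$, cut $T$ into $N$ pieces with $W_l\ge1$. If $l\notin J$, take all the $m_\nu$ equal. $\square$

Thus (7) implies interlacing. So do weights of order $k^{-s_i}$ with arbitrary exponents $s_i\in[0,1]$. So do nested loops whose inner loops have arbitrary lengths and whose nonzero weights are bounded away from zero.

The second algorithm needs no relation among the weights. We write $\Pr_X$ for the metric projection onto a closed convex set $X$.

**Algorithm 3.7**

**Initialization:** Take $x^0\in C$ and parameters satisfying (8). Put $v^0:=x^0$ and $k_0:=0$.

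**Stage $n$:**

Step 1: Start from $x^{k_n}=v^n$. For $k=k_n,k_n+1,\dots$, compute $z^k$ by Steps 1 and 2 of Algorithm 3.4. If $W_i([k_n,k])\ge1$ for all $i=0,\dots,p$, put $k_{n+1}:=k+1$ and go to Step 2. Otherwise put $x^{k+1}:=z^k$ and continue.

Step 2: Among the points $z^k$ of this stage, let $s^n$ be one farthest from $v^n$.

Step 3: Put $x^{k_{n+1}}:=v^{n+1}:=\Pr_{P_n\cap Q_n}(x^0)$, where
$$P_n:=\{x\in C:\|s^n-x\|\le\|v^n-x\|\},\qquad Q_n:=\{x\in C:\langle v^n-x,x^0-v^n\rangle\ge0\}.$$

The farthest point can be updated as the stage proceeds. The method therefore stores a fixed number of vectors and $p+1$ counters, however long the stages are.

## 4. The Convergence of the Algorithms

We begin with two known lemmas, in which $X\subset\mathcal H$ is nonempty, closed and convex.

**Lemma 4.1** [23]. *If $\|x^{k+1}-x\|\le\|x^k-x\|$ for all $x\in X$ and all $k$, then $\{\Pr_X(x^k)\}$ converges strongly.*

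**Lemma 4.2** [24]. *If all weak cluster points of $\{v^n\}$ lie in $X$, and $\|v^n-x^0\|\le\operatorname{dist}(x^0,X)$ for all $n$, then $v^n\to\Pr_X(x^0)$.*

The next estimate is essentially that of [6].

**Lemma 4.3.** *For every $z\in C$,*
$$\|t^k-z\|^2\le\|x^k-z\|^2-(1-bL)\big(\|x^k-y^k\|^2+\|y^k-t^k\|^2\big)+2\lambda_kf(y^k,z). \tag{11}$$
*Moreover, $K_0=\{z\in C:f(y,z)\le0\ \forall y\in C\}$, and this set is closed and convex.*

*Proof.* We omit the index $k$. The optimality conditions of the two programs are
$$\lambda[f(x,v)-f(x,y)]\ge\langle x-y,v-y\rangle,\qquad \lambda[f(y,v)-f(y,t)]\ge\langle x-t,v-t\rangle\qquad(v\in C).$$
Take $v=t$ in the first and $v=z$ in the second. With (4), this gives
$$\lambda f(y,z)\ge\langle x-t,z-t\rangle+\langle x-y,t-y\rangle-\lambda c_1\|x-y\|^2-\lambda c_2\|y-t\|^2 .$$
Expanding the inner products yields (11).

Pseudo-monotonicity gives the inclusion of $K_0$ in the displayed set. Conversely, let $z$ belong to that set, and solve the two programs with $x=z$. Then (11) forces $y=z$, and the first optimality condition gives $z\in K_0$. Closedness and convexity follow from the properties of $f(y,\cdot)$. $\square$

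For $1\le i\le p$, put $g_{k,i}:=u^k-S_i(u^k)$ and $\bar g_k:=\sum_{i=1}^p\lambda_{k,i}g_{k,i}$. Define
$$r_{k,0}:=\|x^k-y^k\|+\|y^k-t^k\|,\qquad r_{k,i}:=\|g_{k,i}\|,\qquad e_k:=\sum_{i=0}^pw_{k,i}r_{k,i}^2 .$$
With $\gamma:=(1-bL)/2$, define also
$$E_{k,0}:=\gamma r_{k,0}^2,\qquad E_{k,i}:=(\alpha_k-\bar L)r_{k,i}^2+(1-\alpha_k)\|g_{k,i}-\bar g_k\|^2 .$$

**Lemma 4.4.** *The following hold for both algorithms.*

1) *For $x^*\in\Omega$,*
$$\|z^k-x^*\|^2\le\|x^k-x^*\|^2-\sum_{i=0}^pw_{k,i}E_{k,i}. \tag{12}$$

2) *We have $\|u^k-x^k\|\le w_{k,0}r_{k,0}$ and*
$$\|z^k-x^k\|\le\sum_{i=0}^pw_{k,i}r_{k,i},\qquad \|u^k-x^k\|^2+\|z^k-u^k\|^2\le e_k. \tag{13}$$

3) *Let $J\subset\{0,\dots,p\}$ and $c\in\bigcap_{i\in J}K_i$. With $B_k:=\max\{\|x^k-c\|,\|u^k-c\|\}$,*
$$\|z^k-c\|^2\le\|x^k-c\|^2+e_k+2B_k\sum_{i\notin J}w_{k,i}r_{k,i}. \tag{14}$$

*Proof.* For $c\in K_0$, Lemma 4.3 and convexity of the squared norm give
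$$\|u^k-c\|^2\le\|x^k-c\|^2-w_{k,0}E_{k,0}.$$
Since $z^k=u^k-\sum_{i\ge1}w_{k,i}g_{k,i}$, for any $c$ we have
$$\|z^k-c\|^2=\|u^k-c\|^2-2\sum_{i\ge1}w_{k,i}\langle g_{k,i},u^k-c\rangle+\|z^k-u^k\|^2, \tag{15}$$
where
$$\|z^k-u^k\|^2=(1-\alpha_k)^2\|\bar g_k\|^2=(1-\alpha_k)\sum_{i\ge1}w_{k,i}\big(r_{k,i}^2-\|g_{k,i}-\bar g_k\|^2\big).$$
Applying (5) with $c=x^*$ proves 1). The last identity and $u^k-x^k=w_{k,0}(t^k-x^k)$ prove 2).

For 3), the inner products in (15) with $i\in J$ are nonnegative by (5), and the others are at least $-B_kr_{k,i}$. If $0\in J$, then $\|u^k-c\|\le\|x^k-c\|$. If $0\notin J$, then
$$\|u^k-c\|^2\le\|x^k-c\|^2+2B_kw_{k,0}r_{k,0}+\|u^k-x^k\|^2 .$$
In either case, (13) gives (14). $\square$

**Lemma 4.5.** *Suppose that, along a sequence of indices $k$, we have $x^k\rightharpoonup x$, $u^k-x^k\to0$ and $r_{k,i}\to0$. Then $x\in K_i$.*

*Proof.* For $i\ge1$ this is demiclosedness. For $i=0$ we have $y^k\rightharpoonup x$ and $t^k-x^k\to0$. Since $\lambda_k\ge a$, inequality (11) gives $\liminf f(y^k,z)\ge0$ for every $z\in C$. Weak upper semicontinuity then gives $f(x,z)\ge0$. $\square$

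We come to the main result.

**Theorem 4.6.** *Let Assumptions 3.1-3.3 and (8) hold. Suppose that $\inf_k\alpha_k>\bar L$ and that the weights are interlaced. Then the sequence $\{x^k\}$ of Algorithm 3.4 converges weakly to a point $\bar x$, and $\bar x\in K_i$ for every $i$ with $\sum_kw_{k,i}=\infty$. In particular, if (9) holds, then*
$$x^k\rightharpoonup\bar x\in\Omega,\qquad \bar x=\lim_{k\to\infty}\Pr\nolimits_\Omega(x^k).$$
*If $\inf_k\beta_k>0$, then $\{y^k\}$ and $\{t^k\}$ also converge weakly to $\bar x$.*

*Proof.* *Step 1. Basic estimates.* Fix $x^*\in\Omega$. By (12), $\|x^k-x^*\|$ decreases to a limit $\ell$. Since $\inf_k\alpha_k>\bar L$, the same inequality gives $\sum_ke_k<\infty$. By (13), $u^k-x^k\to0$ and $x^{k+1}-x^k\to0$.

*Step 2. Weak limits along an ultrafilter.* Fix a free ultrafilter $\mathcal U$ on the positive integers. In Steps 2-5, limits in $n$ are taken along $\mathcal U$, and "for almost all $n$" means on a set belonging to $\mathcal U$.

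A *time* is a sequence $\tau=(\tau_n)$ of nonnegative integers with $\tau_n\to\infty$. It suffices to define it for almost all $n$. Write $\sigma\le\tau$ if $\sigma_n\le\tau_n$ for almost all $n$. Any two times are comparable. By weak compactness we may define
$$X(\tau):=\text{weak-}\lim_nx^{\tau_n},\qquad h(\tau):=\|X(\tau)-x^*\|^2\in[0,\ell^2].$$
For $\sigma\le\tau$, call the index $i$ *active on $[\sigma,\tau]$* if
$$\lim_n\sum_{k=\sigma_n}^{\tau_n-1}w_{k,i}r_{k,i}>0,$$
where the value $+\infty$ is allowed. An index that is active on a subinterval of $[\sigma,\tau]$ is active on $[\sigma,\tau]$. We shall use three facts.

(A) *If $c\in K_i$ for every index $i$ active on $[\sigma,\tau]$, then $\langle X(\tau)-X(\sigma),c-x^*\rangle\ge0$.*

To see this, sum (14) over $\sigma_n\le k<\tau_n$, with $J$ the set of active indices. The numbers $B_k$ are bounded and $\sum_ke_k<\infty$, so
$$\lim_n\|x^{\tau_n}-c\|^2\le\lim_n\|x^{\sigma_n}-c\|^2 .$$
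Now substitute
$$\|x^k-c\|^2=\|x^k-x^*\|^2-2\langle x^k-x^*,c-x^*\rangle+\|c-x^*\|^2$$
and use $\|x^k-x^*\|\to\ell$.

(B) *If $\delta>0$ and $W_i([\sigma_n,\tau_n])\ge\delta$ for almost all $n$, then $X(\rho)\in K_i$ for some time $\rho$ with $\sigma\le\rho\le\tau$.*

Indeed, let $\rho_n$ minimize $r_{k,i}$ over $k\in[\sigma_n,\tau_n]$. Then
$$\delta r_{\rho_n,i}^2\le\sum_{k\ge\sigma_n}e_k\to0 .$$
The iterates lie in a closed ball of a separable closed subspace, on which the weak topology is metrizable. Hence there is an ordinary subsequence along which $\rho_n\to\infty$, $x^{\rho_n}\rightharpoonup X(\rho)$ and $r_{\rho_n,i}\to0$. Lemma 4.5 applies.

(C) *If $\rho_n-\rho'_n$ is bounded, then $X(\rho)=X(\rho')$.*

This follows from $x^{k+1}-x^k\to0$.

*Step 3. The key inequality.* We claim that if $\sigma\le\tau$ and at most $q$ indices are active on $[\sigma,\tau]$, then
$$\|X(\tau)-X(\sigma)\|^2\le(q+1)\big(h(\tau)-h(\sigma)\big). \tag{16}$$
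The proof is by induction on $q$ and occupies Steps 3-5. If no index is active, then (13) gives $X(\tau)=X(\sigma)$, and (16) holds.

Let $q\ge1$, and assume the claim for $q-1$. We may suppose that the set $J$ of active indices has exactly $q$ members. We first find an initial part of $[\sigma,\tau]$ on which every member of $J$ has large weight, but one member is inactive.

Put $\varepsilon_n:=2^{-n}+\sum_{k\ge\sigma_n}e_k$, so that $0<\varepsilon_n\to0$. For every interval $T\subset[\sigma_n,\infty)$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{k\in T}w_{k,i}r_{k,i}\Big)^2\le\varepsilon_nW_i(T). \tag{17}$$
For $i\in J$, it follows that $\varepsilon_nW_i([\sigma_n,\tau_n-1])$ has a positive, possibly infinite, limit. Hence, for almost all $n$, there is a least integer $\pi_n\in(\sigma_n,\tau_n]$ such that
$$W_i([\sigma_n,\pi_n-1])\ge\varepsilon_n^{-1/2}\qquad\text{for all }i\in J. \tag{18}$$
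By minimality, some $j\in J$ satisfies $W_j([\sigma_n,\pi_n-1])\le\varepsilon_n^{-1/2}+1$. Since $J$ is finite, the same $j$ works for almost all $n$. By (17), this $j$ is not active on $[\sigma,\pi]$. The induction hypothesis therefore gives
$$\|X(\rho')-X(\rho)\|^2\le q\big(h(\rho')-h(\rho)\big)\qquad\text{whenever }\sigma\le\rho\le\rho'\le\pi. \tag{19}$$
In particular, $h$ is nondecreasing between $\sigma$ and $\pi$.

*Step 4. A point of $\bigcap_{i\in J}K_i$ is a norm limit of points $X(\rho)$ with $\sigma\le\rho\le\pi$.* Fix $N\ge1$, and let $M$ be given by Definition 3.5 for $J$ and $N$. By (18), that definition applies to $T=[\sigma_n,\pi_n-1]$ for almost all $n$. It yields times
$$\sigma\le\mu^0\le\dots\le\mu^N\le\pi$$
such that, for almost all $n$,
$$W_i([\mu_n^{\nu-1}-M,\;\mu_n^\nu+M])\ge1/M\qquad(i\in J,\ 1\le\nu\le N).$$
Since $h$ is nondecreasing on these times and takes values in $[0,\ell^2]$, some $\nu$ satisfies
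$$h(\mu^\nu)-h(\mu^{\nu-1})\le\ell^2/N .$$
Put $\rho^N:=\mu^\nu$ for this $\nu$.

Let $i\in J$. By (B), there is a time $\rho$ between $\mu^{\nu-1}-M$ and $\mu^\nu+M$ with $X(\rho)\in K_i$. By (C), we may take $\mu^{\nu-1}\le\rho\le\mu^\nu$. Then (19) gives
$$\operatorname{dist}\big(X(\rho^N),K_i\big)^2\le q\ell^2/N\qquad(i\in J). \tag{20}$$

Now pass to a subsequence of the integers $N$ along which $h(\rho^N)$ converges. Since any two times are comparable, (19) gives
$$\|X(\rho^N)-X(\rho^{N'})\|^2\le q\,|h(\rho^N)-h(\rho^{N'})| .$$
Thus $X(\rho^N)$ converges in norm along this subsequence, say to $c$. The sets $K_i$ are closed, so (20) shows that $c\in\bigcap_{i\in J}K_i$.

*Step 5. Completion of the induction.* Apply (19) to $\sigma\le\rho^N$ and let $N\to\infty$. This gives
$$\|c-X(\sigma)\|^2\le q\big(\|c-x^*\|^2-h(\sigma)\big). \tag{21}$$
Every index active on $[\rho^N,\tau]$ belongs to $J$. Hence (A) gives $\langle X(\tau)-X(\rho^N),c-x^*\rangle\ge0$. Letting $N\to\infty$, we obtain $\langle X(\tau)-c,c-x^*\rangle\ge0$, and therefore
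$$\|X(\tau)-c\|^2\le h(\tau)-\|c-x^*\|^2. \tag{22}$$
Combining (21) and (22), we get
$$\|X(\tau)-X(\sigma)\|^2\le\Big(1+\frac1q\Big)\|c-X(\sigma)\|^2+(1+q)\|X(\tau)-c\|^2\le(q+1)\big(h(\tau)-h(\sigma)\big).$$
This proves (16).

*Step 6. Weak convergence.* Let $\bar x$ and $\hat x$ be weak sequential cluster points of $\{x^k\}$. Choose integers $\sigma_n\le\tau_n$, tending to infinity, with $x^{\sigma_n}\rightharpoonup\bar x$ and $x^{\tau_n}\rightharpoonup\hat x$. Inequality (16), with $q=p+1$, gives
$$\|\hat x-\bar x\|^2\le(p+2)\big(\|\hat x-x^*\|^2-\|\bar x-x^*\|^2\big).$$
The same inequality holds with $\bar x$ and $\hat x$ interchanged. Adding the two gives $\bar x=\hat x$. Since $\{x^k\}$ is bounded, $x^k\rightharpoonup\bar x$.

If $\sum_kw_{k,i}=\infty$, then $\sum_ke_k<\infty$ implies $\liminf_kr_{k,i}=0$. Lemma 4.5 gives $\bar x\in K_i$.

Under (9) we therefore have $\bar x\in\Omega$. By Lemma 4.1, $\Pr_\Omega(x^k)$ converges strongly to some $z$. Passing to the limit in
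$$\langle x^k-\Pr\nolimits_\Omega(x^k),\bar x-\Pr\nolimits_\Omega(x^k)\rangle\le0$$
gives $z=\bar x$. Finally, if $\inf_k\beta_k>0$, then $r_{k,0}\to0$, which proves the assertion about $y^k$ and $t^k$. $\square$

The next corollary applies to scheme (6) without any modification.

**Corollary 4.7.** *Let Assumptions 3.1-3.3 and (8) hold, with $\beta_k\equiv1$ and $\inf_k\alpha_k>\bar L$. The iterates of (6) converge weakly to a point of $\Omega$ in each of the following cases.*

1) *$\lambda_{k,1}\ge\dots\ge\lambda_{k,p}$ for all $k$, and $\sum_k(1-\alpha_k)\lambda_{k,p}=\infty$.*

2) *$p=2$, $\sup_k\alpha_k<1$, and $\sum_k\lambda_{k,i}=\infty$ for $i=1,2$.*

3) *The nonzero weights are bounded away from zero, every $S_i$ is used infinitely often, and between any two uses of $S_{i+1}$ there is a use of $S_i$, for $1\le i<p$.*

*Proof.* Condition (9) holds in each case. In cases 1) and 3), each of the indices $0,1,\dots,p-1$ dominates the next, so Proposition 3.6 1) applies. In case 2), Proposition 3.6 2) applies. The conclusion follows from Theorem 4.6. $\square$

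For an illustration, let $C_1,\dots,C_p$ be closed convex sets with a common point. Take $C=\mathcal H$, $f=0$, $S_i=2\Pr_{C_i}-I$ and $\alpha_k=1/2$, and use one mapping at each iteration. Case 3) shows that the products $x^{k+1}=\Pr_{C_{i(k)}}(x^k)$ converge weakly to a common point whenever every index occurs infinitely often and $i$ occurs between any two occurrences of $i+1$. No bound on the gaps and no regularity of the sets is required.

The second algorithm needs neither interlacing nor $\inf_k\alpha_k>\bar L$.

**Theorem 4.8.** *Let Assumptions 3.1-3.3, (8) and (9) hold. Then Algorithm 3.7 is well defined, and its sequence $\{x^k\}$ converges strongly to $\Pr_\Omega(x^0)$. If $\inf_k\beta_k>0$, so do $\{y^k\}$ and $\{t^k\}$.*

*Proof.* *Step 1. The stages are well defined.* By (9), every stage ends. By (12), $\|s^n-x^*\|\le\|v^n-x^*\|$ for all $x^*\in\Omega$, so $\Omega\subset P_n$.

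We have $Q_0=C$. If $\Omega\subset Q_n$, then $P_n\cap Q_n$ is a nonempty closed convex set, so $v^{n+1}$ exists. The characterization of the projection gives $\Omega\subset P_n\cap Q_n\subset Q_{n+1}$. Thus $\Omega\subset Q_n$ for all $n$. Since $v^n=\Pr_{Q_n}(x^0)$, it follows that
$$\|v^n-x^0\|\le\operatorname{dist}(x^0,\Omega). \tag{23}$$

*Step 2. The diameters of the stages tend to zero.* Since $v^{n+1}\in Q_n$,
$$\|v^{n+1}-v^n\|^2\le\|v^{n+1}-x^0\|^2-\|v^n-x^0\|^2 .$$
With (23), this gives $v^{n+1}-v^n\to0$. Since $v^{n+1}\in P_n$, we obtain
$$\delta_n:=\|s^n-v^n\|\le2\|v^{n+1}-v^n\|\to0 .$$
By the choice of $s^n$, all the points $x^k$ and $z^k$ with $k_n\le k<k_{n+1}$ lie within distance $\delta_n$ of $v^n$.

Fix $x^*\in\Omega$ and sum (12) over stage $n$. We get
$$\Delta_n:=\sum_{k=k_n}^{k_{n+1}-1}\sum_{i=0}^pw_{k,i}E_{k,i}\le\|v^n-x^*\|^2-\|z^{k_{n+1}-1}-x^*\|^2\le2\delta_n\|v^n-x^*\|\to0 .$$
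Lemma 4.4 2) now shows that, throughout stage $n$,
$$\|u^k-x^k\|\le\sqrt{\Delta_n/\gamma},\qquad \|z^k-u^k\|\le2\delta_n+\sqrt{\Delta_n/\gamma}. \tag{24}$$

*Step 3. Each residual is small somewhere in each late stage.* Fix $i$. Its total weight in stage $n$ is at least $1$, so some $k=k(n,i)$ in that stage satisfies $E_{k,i}\le\Delta_n$. If $i=0$, this gives $r_{k,0}^2\le\Delta_n/\gamma$.

Let $i\ge1$, and put $\eta:=(1-\bar L)/2$. If $\alpha_k-\bar L\ge\eta$, then $r_{k,i}^2\le\Delta_n/\eta$. Otherwise $1-\alpha_k>\eta$, and then
$$r_{k,i}\le\|g_{k,i}-\bar g_k\|+\|\bar g_k\|\le\sqrt{\Delta_n/\eta}+\|z^k-u^k\|/\eta .$$
By (24), in all cases $r_{k(n,i),i}\to0$ as $n\to\infty$.

*Step 4. Strong convergence.* Suppose that $v^n\rightharpoonup v$ along a subsequence. By Step 2, $x^{k(n,i)}\rightharpoonup v$ along the same subsequence, for each $i$. Step 3, (24) and Lemma 4.5 give $v\in K_i$ for all $i$, so $v\in\Omega$.

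By (23) and Lemma 4.2, $v^n\to\Pr_\Omega(x^0)$. Since $\delta_n\to0$, the whole sequence $\{x^k\}$ has the same limit. Finally, $\gamma\beta_kr_{k,0}^2\le\Delta_n$ in stage $n$, which proves the last assertion. $\square$

It remains to show that (9) cannot be weakened.

**Proposition 4.9.** *Fix $c_1,c_2,L_1,\dots,L_p$ and parameters satisfying (8). If (9) fails, there is a problem on $\mathcal H=C=\mathbf R$, with monotone $f$ and nonexpansive $S_i$, that satisfies Assumptions 3.1-3.3 and for which neither algorithm converges to a point of $\Omega$ from $x^0=1$.*

*Proof.* Suppose that $\sum_kw_{k,j}<\infty$.

If $j\ge1$, take $f=0$, $S_j(x)=x/2$, and $S_i=I$ for $i\ne j$. Then $z^k=(1-w_{k,j}/2)x^k$.

If $j=0$, take all $S_i=I$ and $f(x,y)=\omega x(y-x)$, where $\omega=2\min\{c_1,c_2\}$. Then (4) holds, $0<\lambda_k\omega<1$, and
$$z^k=\big(1-w_{k,0}\lambda_k\omega(1-\lambda_k\omega)\big)x^k .$$

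In both cases $\Omega=\{0\}$ and $z^k=(1-\theta_k)x^k$, where $0\le\theta_k\le1/2$ and $\sum_k\theta_k<\infty$. Hence Algorithm 3.4 has a positive limit.

Algorithm 3.7 completes only finitely many stages, and each completed stage gives $v^{n+1}=(v^n+s^n)/2>0$. Its last stage never ends, so it also has a positive limit. $\square$
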